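# Semi-Supervised Regression with Noisy Proxy Covariates: Minimax Rates and the Optimal Bag Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression is often carried out on noisy proxies of the covariates, most of them unlabeled. Kim and Kim (2026) bound the risk of a two stage spectral estimator in this setting under an eigengap condition. We remove that condition and determine the minimax rate. With $n$ labels, eigenvalue decay $j^{-q}$, proxy error $\delta$ and misspecification $\epsilon$, the rate is $n^{-q/(q+1)}+\delta^2+\epsilon\delta$. The same estimator attains it for any number of unlabeled points. We then consider distribution regression from bags of size $m$. For smooth kernels, including the Gaussian kernel on mean embeddings, a bias corrected estimator attains $n^{-qc/(qc+1)}+(nm)^{-c/(c+1)}$ when $m$ grows polynomially in $n$, where $c\ge1$ is the regularity of the target. A matching lower bound shows that bags of size $n^{(q-1)/(qc+1)}$ are necessary and sufficient for the error free rate.

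## 1. Introduction

A standard approach to semi-supervised learning (SSL) computes kernel eigenfunctions from all available covariates and regresses the labels on the leading ones (Ji et al., 2012). Kim and Kim (2026) analyze this method when only noisy proxies of the covariates are seen. For $n$ labels, $N$ proxies, $s$ eigenfunctions and ridge parameter $\xi$, their main result, Theorem 3.2, bounds the excess risk in probability by

$$
s^{-q}+\frac1{r_s^2}\Big(\frac1N+C_{\beta',\theta}\Big)+\frac sn+\xi. \tag{1}
$$

Here $r_s$ is a lower bound on the $s$th eigengap, and $C_{\beta',\theta}\gtrsim\delta$, where $\delta$ is the root mean square proxy error in feature space. Since $r_s\lesssim s^{-q}$, no tuning makes (1) of smaller order than

$$
n^{-q/(q+1)}+N^{-1/3}+\delta^{1/3}. \tag{2}
$$

This paper determines the correct dependence on $N$ and on the proxy error. We compare regularized covariance operators as quadratic forms, following Caponnetto and De Vito (2007) and Rudi et al. (2013). The proxy error then only needs to be small relative to the regularization level, and eigengaps play no part.

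### 1.1 Measurement Error and Distribution Regression

With exact covariates, spectral methods are known to be optimal without eigengaps (Dicker et al., 2017; Blanchard and Mücke, 2018). Agarwal et al. (2021) study principal component regression with noisy low rank designs. Dang et al. (2026) find minimax rates for Gaussian linear models with isotropic additive error, where the target is the regression on the noisy covariate. Our target is the latent regression function, and the error mechanism is arbitrary.

In distribution regression, each covariate is a distribution seen through $m$ draws. Szabó et al. (2016) ask for the exact trade-off between $m$ and accuracy, and give a sufficient bag size. Fang et al. (2020) remove a logarithm from it, and Bachoc et al. (2023) lower its exponent. Mücke (2021) and Wang et al. (2026) treat faster algorithms. We know of no earlier lower bound on the bag size in this model.

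The closest sharp result is that of Yan and Yao (2026), who find the minimax rates and the sparse to dense transition for functional *linear* regression with discretely observed curves. For the linear kernel, our Section 4 is an analogue of their result. Nonlinear kernels add a bias that must be removed separately, and we show that their smoothness limits how far this can be done.

### 1.2 Main results and contributions

First, we replace (2) by $n^{-q/(q+1)}+\delta^2+\epsilon\delta$, for the same estimator and every $N\ge n$ (Theorem 3.1 and Corollary 3.2). We need no eigengap, no bounded or Hölder eigenfunctions and no sub-Gaussian tails, and $q>1$ replaces $q>2$. Smoother targets are also covered.

Second, each of the three terms is unavoidable, however large $N$ is (Theorem 3.3).

Third, we find the optimal bag size in distribution regression (Corollary 4.4). The table lists the bag sizes at which each analysis reaches $n^{-qc/(qc+1)}$ for the Gaussian kernel, with $c\le2$.

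| Analysis | Bag size |
|---|---|
| Kim and Kim (2026), $c=1$ | at least $n^{6q/(q+1)}$, by (2) |
| Szabó et al. (2016) | $n^{q(c+1)/(qc+1)}\log n$ |
| Bachoc et al. (2023) | at least $n^{q(1+c/2)/(qc+1)}$, by the first term of their Theorem 3.4 |
| This paper | $n^{(q-1)/(qc+1)}$, which is also necessary |

For $q=c=2$, the last three exponents are $6/5$, $4/5$ and $1/5$.

Fourth, a kernel of finite smoothness $\beta$ adds a term $m^{-\beta}$. For $c=1$ this term is optimal up to logarithms (Theorem 4.3).

## 2. Set Up and Notation

Let $(X_i,\widehat X_i,Y_i)$ be iid copies of $(X,\widehat X,Y)$, where $Y=f(X)+\mu$ and $f\in L_2=L_2(\mathbb P_X)$. We observe $\widehat X_1,\dots,\widehat X_N$ and $Y_1,\dots,Y_n$, with $N\ge n\ge2$.

Let $\kappa$ be a measurable kernel with $\kappa(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Write $k_x=\kappa(x,\cdot)$. Unmarked norms are Hilbert space norms or operator norms. The operator $L=\mathbb E[k_X\otimes k_X]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Its eigenfunctions $\phi_j$ with $\lambda_j>0$ are normalized in $L_2$. The effective dimension is $\mathcal N(t)=\sum_j\lambda_j/(\lambda_j+t)$.

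As in Kim and Kim (2026), we assume that some $g\in\mathcal H$ minimizes $\|f-g\|_{L_2}$. Put

$$
e=f-g,\qquad \epsilon=\|e\|_{L_2},\qquad \delta^2=\mathbb E\|k_{\widehat X}-k_X\|^2,\qquad \mathcal E(h)=\|h-g\|_{L_2}^2 .
$$

Fix $\eta\in(0,1)$. The constants $C$, $C_0$ and those in $\lesssim$ depend only on $\eta$ and on the constants in the assumptions. They do not depend on $n,N,m,s,\xi,\delta$ or $\epsilon$.

We call $\rho$ a *lower bound* for a class of laws if, for every estimator $\bar g$, some law in the class satisfies $\mathbb P(\mathcal E(\bar g)\ge b\rho)\ge1/4$. Here $b>0$ does not depend on $n,N,m,\delta$ or $\epsilon$, and $\bar g$ need not lie in $\mathcal H$. Minimax rates are meant in this sense, in probability.

## 3. SSL with Noisy Proxy Covariates

### 3.1 Estimation

We use the estimator of Kim and Kim (2026).

**Stage 1: spectral features.** Let $\widehat{\mathcal F}_s$ be spanned by $s$ leading eigenfunctions of $N^{-1}\sum_{i\le N}k_{\widehat X_i}\otimes k_{\widehat X_i}$, with ties broken arbitrarily. If $s=\infty$ or $s>\dim\mathcal H$, set $\widehat{\mathcal F}_s=\mathcal H$ and $\lambda_s=0$.

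**Stage 2: ridge regression.** For $\xi\ge0$, let

$$
\widehat g\in\operatorname*{arg\,min}_{h\in\widehat{\mathcal F}_s}\ \frac1n\sum_{i\le n}\big(Y_i-h(\widehat X_i)\big)^2+\xi\|h\|^2 .
$$

### 3.2 Generalization Error Bounds

- **(A1) Second moments.** $\mathbb E[\mu\mid X,\widehat X]=0$ and $\mathbb E[\mu^2\mid X,\widehat X]\le\sigma^2$. Also $\epsilon\le\sigma$ and $\sup_j\mathbb E[e(X)^2\phi_j(X)^2]\le\sigma^2$.
- **(A2) Eigenvalue decay.** $\lambda_j\le a^2j^{-q}$ for some $q>1$.
- **(A3) Target regularity.** $g=L^{(c-1)/2}g_0$ for some $c\ge1$ and $\|g_0\|\le R$.

The conditions on $e$ in (A1) hold for a suitable $\sigma$ if the model is well specified, if $f$ is bounded, or if the $\phi_j$ are uniformly bounded. For $c=1$, (A3) says $\|g\|\le R$. Hence the assumptions of Kim and Kim imply ours with $c=1$. In their notation, $\delta\lesssim\theta^{\beta_\kappa}$.

**Theorem 3.1.** *Assume (A1) and (A3) with $c\in[1,2]$. Let $t=\xi+\lambda_s$, and suppose $t\ge C_0(\delta^2+n^{-1}\log n)$. For every $N\ge n$, with probability at least $1-\eta$,*

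$$
\mathcal E(\widehat g)+t\|\widehat g-g\|^2\le C\Big\{t^c+\frac{\mathcal N(t)}n+\delta^2+\frac{\epsilon^2\delta^2}t\Big\}. \tag{3}
$$

For $c=1$ and $\lambda_j\asymp j^{-q}$, the right side is at most of order $s^{-q}+s/n+\xi+\delta^2+\epsilon^2\delta^2/t$. The choice $\xi=0$ is allowed. It requires $n\lambda_s\gtrsim\log n$, which is a logarithm more than the corresponding sampling condition behind (1). This has no effect at the optimal tuning.

### 3.3 Optimal tuning and rates

Define

$$
\rho_n=n^{-qc/(qc+1)}+\delta^2+(\epsilon\delta)^{2c/(c+1)} .
$$

**Corollary 3.2.** *Assume (A1)–(A3) with $c\in[1,2]$. Let $\xi$ be a sufficiently large constant times $n^{-q/(qc+1)}+\delta^2+(\epsilon\delta)^{2/(c+1)}$, and let $s\ge\xi^{-1/q}$. For every $N\ge n$, with probability at least $1-\eta$,*

$$
\mathcal E(\widehat g)\le C\rho_n,\qquad \|\widehat g-f\|_{L_2}^2\le\epsilon^2+C\rho_n,
$$

*and, for a fresh observation,*

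$$
\mathbb E\big[(\widehat g(\widehat X)-Y)^2\mid\widehat g\big]\le\epsilon^2+\mathbb E\mu^2+C(\rho_n+\epsilon\delta).
$$

The bound on $\mathcal E$ cannot be improved under these assumptions.

**Theorem 3.3.** *Let $\kappa$ be the linear kernel on the unit ball of $\ell_2$. Let $a,R,\sigma\ge1$, $q>1$, $c\in[1,2]$ and $\delta,\epsilon\in[0,1]$. Consider the laws that satisfy (A1)–(A3) and have proxy error at most $\delta$ and misspecification at most $\epsilon$. For every $N\ge n$, $\rho_n$ is a lower bound for this class.*

In particular, unlabeled proxies do not change the minimax rate. For $c=1$, the error free rate is attainable exactly when $\delta^2+\epsilon\delta\lesssim n^{-q/(q+1)}$.

## 4. Application to Distribution Regression

Theorem 3.3 concerns an unknown error mechanism. A bag of iid draws has more structure, because it can be split and subsampled. This section uses that structure to go below $\delta^2$.

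### 4.1 Setup

The covariate is now a random distribution $X=P$ on a measurable space $\mathcal Z$. Given $P$, we observe a bag of $m$ iid draws from $P$. Let $\varphi$ map $\mathcal Z$ measurably into the unit ball of a separable Hilbert space, and let $u_P=\int\varphi\,dP$ be the mean embedding. We consider kernels with $k_P=\Psi(u_P)$ for some map $\Psi$.

- **(B1) Responses.** $\mathbb E[\mu\mid P,\text{bag}]=0$ and $\mathbb E[Y^2\mid P,\text{bag}]\le\sigma^2$.
- **(B2) Smoothness of order $\beta\ge1$.** Put $J=\lceil\beta\rceil$. The map $\Psi$ is $B$-Lipschitz. At each embedding $u$ there are bounded $j$-linear maps $D_j(u)$ such that, for every embedding $u+h$,
$$
\Big\|\Psi(u+h)-\Psi(u)-\sum_{j=1}^JD_j(u)[h,\dots,h]\Big\|\le B\|h\|^\beta .
$$

Condition (B2) may be checked on any feature map of $\kappa$, by projecting onto the closed span of its values. The linear kernel $\langle u_P,u_Q\rangle$ satisfies it for every $\beta$. So does the Gaussian kernel $\exp(-\|u_P-u_Q\|^2/2\ell^2)$. Indeed, its feature map $e^{-\|u\|^2/2\ell^2}\bigoplus_j(u/\ell)^{\otimes j}/\sqrt{j!}$ is a product of power series with infinite radius of convergence, so each derivative is bounded on the unit ball.

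Taking the empirical distribution as the proxy gives $\delta^2\le B^2/m$. In the well specified case with $c\le2$, Corollary 3.2 then yields $n^{-qc/(qc+1)}+1/m$. The following estimator does better.

**Stage 0: two corrected proxies per bag.** Assume $m\ge2J$, and put $m_0=\lfloor m/2J\rfloor$. Take two disjoint blocks of $Jm_0$ draws from bag $i$. Let $\widehat P_{i,l}$ be the empirical distribution of the first $lm_0$ draws of the first block, and set

$$
A_i=\sum_{l=1}^Jw_l\,k_{\widehat P_{i,l}},\qquad w_l=\frac{(-1)^{J-l}\,l^J}{l!\,(J-l)!}.
$$

Define $A_i'$ in the same way from the second block.

**Stage 1: spectral features from all bags.** Compute the eigenvalues $\widetilde\lambda_j$ and the $\mathcal H$-orthonormal eigenfunctions $\widetilde\phi_j$ of

$$
S=\frac1{2N}\sum_{i\le N}(A_i\otimes A_i'+A_i'\otimes A_i).
$$

**Stage 2: coefficients from labeled bags.** For a threshold $t>0$, set

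$$
\widetilde g=\sum_{j:\,\widetilde\lambda_j>t}\frac{\langle U,\widetilde\phi_j\rangle}{\widetilde\lambda_j}\,\widetilde\phi_j,\qquad U=\frac1{2n}\sum_{i\le n}Y_i(A_i+A_i').
$$

This requires only kernel evaluations and an eigenproblem of order $2N$. Both corrections are classical. The weights $w_l$ are a generalized jackknife (Schucany et al., 1971), used for smooth functionals by Koltchinskii (2022). Products of independent halves are the device behind jackknife instrumental variables (Angrist et al., 1999; Bibaut et al., 2024).

### 4.2 Generalization bounds and rates

**Theorem 4.1.** *Assume (B1), (B2) and (A3), with any $c\ge1$. Suppose*

$$
C_0\{n^{-1}\log n+(nm)^{-1/2}+m^{-\beta}\}\le t\le1 .
$$

*For every $N\ge n$, with probability at least $1-\eta$,*

$$
\mathcal E(\widetilde g)\le C\Big\{t^c+\frac{\mathcal N(t)}n+\frac1{nmt}+m^{-\beta}\Big(1+\frac{\epsilon^2}t\Big)\Big\}. \tag{4}
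$$

**Corollary 4.2.** *Assume also (A2), and let $n$ and $m$ exceed a constant. For a suitable $t$, with probability at least $1-\eta$,*

$$
\mathcal E(\widetilde g)\lesssim n^{-qc/(qc+1)}+(nm)^{-c/(c+1)}+m^{-\beta}+(\epsilon^2m^{-\beta})^{c/(c+1)} .
$$

*If $m\ge n^\alpha$ for some $\alpha>0$ and $\beta\ge1+1/\alpha$, the last two terms may be dropped.*

Our lower bound for the second term holds for each fixed kernel that separates nearby distributions, in the following sense.

- **(B3) Nondegeneracy.** There are $z_0,z_1\in\mathcal Z$ and $b_0>0$ with the following property. For $0<\vartheta\le1/4$, let $P_\pm$ put mass $\frac12\pm\vartheta$ on $z_0$ and the rest on $z_1$. Then the kernel matrix of $(P_+,P_-)$ has smallest eigenvalue at least $b_0\vartheta^2$.

For the Gaussian kernel this eigenvalue is $1-\exp(-2\vartheta^2\|\varphi(z_0)-\varphi(z_1)\|^2/\ell^2)$, so (B3) holds whenever $\varphi$ is not constant. For the linear kernel, (B3) holds when $\varphi(z_0)$ and $\varphi(z_1)$ are linearly independent.

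**Theorem 4.3.** *Let $a,R\ge1$, $\sigma\ge2$, $q>1$ and $c\ge1$. Let $\mathcal C$ be the class of well specified laws satisfying (B1), (A2) and (A3). The following hold for all $m\ge1$ and $N\ge n$.*

1. *If the kernel satisfies (B2) and (B3), then $(nm)^{-c/(c+1)}$ is a lower bound for $\mathcal C$.*
2. *If some law of $P$ satisfies (A2) and $\lambda_j\gtrsim j^{-q}$, then $n^{-qc/(qc+1)}$ is a lower bound for $\mathcal C$.*
3. *Let $c=1$ and $\beta\ge1$. There is a fixed kernel satisfying (B2) for which $m^{-\beta}(\log nm)^{-2\beta-2}$ is a lower bound for $\mathcal C$.*

Part 2 is the classical bound of Caponnetto and De Vito (2007), included for completeness.

**Corollary 4.4 (Optimal bag size).** *Suppose the kernel satisfies (B3), and (B2) for every $\beta$, as the Gaussian kernel does. The rate $n^{-qc/(qc+1)}$ is attainable uniformly over $\mathcal C$ if and only if*

$$
m\gtrsim n^{(q-1)/(qc+1)} .
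$$

*Under the hypothesis of part 2, and for $m\ge n^\alpha$ with any fixed $\alpha>0$, the minimax rate over $\mathcal C$ is $n^{-qc/(qc+1)}+(nm)^{-c/(c+1)}$.*

The optimal bag size is smaller than that of Szabó et al. (2016) by a factor of $n\log n$.

**Remark 4.5 (Two sided decay).** Some authors require $\lambda_j\asymp j^{-q}$ of every law in the class. Appendix A.2.5 gives an embedding for which, with the Gaussian kernel, parts 1 and 2 hold in this smaller class as well.

## 5. Discussion

Under an arbitrary proxy mechanism, the two stage spectral estimator is minimax optimal without eigengaps. When the proxies are bags and the kernel is smooth, bias correction makes the cost of sampling depend only on the total number $nm$ of draws in labeled bags.

The results have several limits. They are worst case statements, and the least favorable laws vary with the sample sizes, so unlabeled data may still help on particular problems. The tuning uses $q$, $c$ and the error levels. As in the cited work on distribution regression, $\mathcal E$ is evaluated at the exact test distribution, and a finite test bag adds its own error. For kernels of finite smoothness, we do not claim that the terms involving $m^{-\beta}$ are sharp when $c>1$ or $\epsilon>0$. We report no experiments.

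# Appendix A. Proofs

## A.1 Proofs for Section 3

### A.1.1 Notation and basic identities

Put $r=(c-1)/2$ and $M=L+t$. For $h\in\mathcal H$ we have $\|h\|_{L_2}^2=\langle h,Lh\rangle$, so the left side of (3) equals $\|M^{1/2}(\widehat g-g)\|^2$. The optimality of $g$ gives $\mathbb E[e(X)k_X]=0$. Since $\|L\|\le1$, (A3) gives $\|g\|\le R$. Under (A2),

$$
\mathcal N(t)\le\int_0^\infty\frac{dy}{1+ty^q/a^2}\lesssim t^{-1/q}. \tag{5}
$$

The functions $\sqrt{\lambda_j}\phi_j$ are orthonormal in $\mathcal H$. Hence a finite sum $\sum_j\gamma_j\phi_j$ satisfies (A3) whenever

$$
\textstyle\sum_j\gamma_j^2\lambda_j^{-c}\le R^2. \tag{6}
$$

In all lower bounds, $\mu$ is an independent standard normal variable. The laws being compared share the law of $X$ and the law of the unlabeled data, so only the labeled sample contributes to distances between them.

We use Le Cam's two point argument (Tsybakov, 2009, Theorem 2.2). If two such laws have targets at $L_2$ distance at least $2\gamma$, and their data are within total variation $1/2$, then every estimator has $\mathbb P(\mathcal E\ge\gamma^2)\ge1/4$ under one of them. A sum of finitely many lower bounds is again a lower bound, as one sees by taking the largest term.

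### A.1.2 Auxiliary lemmas

**Lemma A.1 (Norm comparison).** *Let $(x_i,z_i)$ be iid pairs in $\mathcal H$ with $\mathbb E[x\otimes x]=L$, $\|z\|\le W$ and $\mathbb E\|z-x\|^2\le v/2$. Put $T=\mathbb E[z\otimes z]$ and $T_k=k^{-1}\sum_{i\le k}z_i\otimes z_i$. Then*

$$
\tfrac12(L+v)\preceq T+v\preceq2(L+v). \tag{7}
$$

*If also $v\ge C(W,\eta)\,n^{-1}\log n$, then for each $k\ge n$, with probability at least $1-\eta/4$,*

$$
\tfrac14(L+v)\preceq T_k+v\preceq3(L+v). \tag{8}
$$

*Proof.* The inequality $\langle h,z\rangle^2\le2\langle h,x\rangle^2+2\|h\|^2\|z-x\|^2$ gives $T\preceq2L+v$. By symmetry $L\preceq2T+v$. This proves (7).

We use Theorem 7.7.1 of Tropp (2015). Let $\Xi_i$ be independent centered symmetric matrices with $\|\Xi_i\|\le\rho$ and $\sum_i\mathbb E\Xi_i^2\preceq V$. Applied to both signs, that theorem gives, for $y\ge\|V\|^{1/2}+\rho/3$,

$$
\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|>y\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{y^2/2}{\|V\|+\rho y/3}\Big).
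$$

For trace class $V$ the bound extends to $\mathcal H$, by passing to the limit along finite dimensional compressions.

Put $\bar z_i=(T+v)^{-1/2}z_i$ and $G=\mathbb E[\bar z\otimes\bar z]$. Then $G\preceq I$ and $\operatorname{tr}G\le W^2/v$. Take

$$
\Xi_i=(\bar z_i\otimes\bar z_i-G)/k,\qquad \rho=W^2/(kv),\qquad V=\rho(G+h\otimes h),
$$

where $h$ is any unit vector. The hypotheses hold, and $\rho\le\|V\|\le2\rho$. For large $C(W,\eta)$ we have $\rho\le1/16$, so $y=1/2$ is admissible. The failure probability is at most $8(1+W^2/v)e^{-nv/(18W^2)}\le\eta/4$. Outside the failure event, $\frac12(T+v)\preceq T_k+v\preceq\frac32(T+v)$. Combining this with (7) proves (8). ∎

**Lemma A.2 (Truncation).** *Let $Q$ be an orthogonal projector with $\|QMQ\|\le Kt$. Then $\|QM^p\|\le(Kt)^p$ for $0\le p\le1/2$. Under (A3), $\|Qg\|\le R\|QM^r\|$.*

*Proof.* Let $h$ be a unit vector in the range of $Q$. Jensen's inequality for its spectral measure gives $\langle h,M^{2p}h\rangle\le\langle h,Mh\rangle^{2p}\le(Kt)^{2p}$. The second claim follows from $\|M^{-r}L^r\|\le1$. ∎

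**Lemma A.3 (Error free lower bound).** *Fix a law of $X$ with $\lambda_j\gtrsim j^{-q}$, and any proxy mechanism. Then $n^{-qc/(qc+1)}$ is a lower bound over well specified targets satisfying (A3) with $R=1$.*

*Proof.* Let $k=32\lceil n^{1/(qc+1)}\rceil$ and $\gamma^2=b_1/n$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{k/8}$ vectors $\omega\in\{0,1\}^k$ with pairwise Hamming distances at least $k/8$. Put $f_\omega=\gamma\sum_{j\le k}\omega_j\phi_j$. Since $\gamma^2k\lambda_k^{-c}\lesssim b_1$, condition (6) holds for small $b_1$.

The squared $L_2$ distances are at least $\gamma^2k/8$. The Kullback–Leibler divergences are at most $b_1k/2$, even if the $X_i$ are revealed. By Fano's inequality, every test errs under some $\omega$ with probability at least

$$
1-\frac{b_1k/2+\log2}{(k/8)\log2}\ge\frac12
$$

for small $b_1$. Hence $\gamma^2k/32\asymp n^{-qc/(qc+1)}$ is a lower bound. ∎

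### A.1.3 Proof of Theorem 3.1

Put $x_i=k_{X_i}$, $z_i=k_{\widehat X_i}$, $d_i=z_i-x_i$ and $v=t/192$. For large $C_0$, Lemma A.1 gives (8) for both $k=n$ and $k=N$, with probability at least $1-\eta/2$. We work on this event. In particular $T_n\preceq3M$.

*Step 1: curvature on the learned space.* Let $\widehat\lambda_s$ be the $s$th eigenvalue of $T_N$, with the same convention as for $\lambda_s$. The min–max principle and (8) give

$$
\tfrac14(\lambda_s+v)\le\widehat\lambda_s+v\le3(\lambda_s+v).
$$

For $h\in\widehat{\mathcal F}_s$, it follows that

$$
\langle h,(T_n+v)h\rangle\ge\tfrac1{12}\langle h,(T_N+v)h\rangle\ge\tfrac{\lambda_s}{48}\|h\|^2 .
$$

The left side is also at least $\frac14\langle h,Lh\rangle$. Averaging the two bounds gives

$$
\langle h,(T_n+\xi)h\rangle\ge\tfrac18\langle h,Lh\rangle+\big(\tfrac{\lambda_s}{96}+\xi-v\big)\|h\|^2\ge\tfrac1{192}\|M^{1/2}h\|^2. \tag{9}
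$$

*Step 2: approximation.* Let $Q$ project onto $\widehat{\mathcal F}_s^\perp$. A unit vector $h$ in that space satisfies

$$
\langle h,Lh\rangle\le4(\widehat\lambda_s+v)\le12(\lambda_s+v).
$$

So $\|QMQ\|\lesssim t$. Put $w=Qg$ and $h_0=g-w\in\widehat{\mathcal F}_s$. Since $r\le1/2$, Lemma A.2 gives $\|w\|\lesssim t^r$. Also $\|M^{-1/2}g\|\le Rt^{r-1/2}$. Therefore

$$
\|M^{1/2}w\|\lesssim t^{c/2},\qquad \xi\|M^{-1/2}h_0\|\le t\|M^{-1/2}g\|+\sqrt t\,\|w\|\lesssim t^{c/2}. \tag{10}
$$

*Step 3: the normal equation.* Let $h=\widehat g-h_0$ and $\zeta_i=e(X_i)+\mu_i$. First order optimality in the direction $h$ gives

$$
\langle h,(T_n+\xi)h\rangle=\frac1n\sum_{i\le n}\big\{\zeta_i-\langle g,d_i\rangle+\langle w,z_i\rangle\big\}\langle h,z_i\rangle-\xi\langle h_0,h\rangle .
$$

Apply (9) on the left. On the right, apply Cauchy–Schwarz, $T_n\preceq3M$ and (10). This yields

$$
\|M^{1/2}h\|\lesssim\Big\|M^{-1/2}\frac1n\sum_i\zeta_iz_i\Big\|+\Big(\frac1n\sum_i\|d_i\|^2\Big)^{1/2}+t^{c/2}. \tag{11}
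$$

The right side does not involve the learned space, so the reuse of covariates in Stage 1 causes no difficulty.

*Step 4: the score.* Write $\zeta_iz_i=\zeta_ix_i+\mu_id_i+e(X_i)d_i$. The first two terms are centered. Almost surely $x_i\perp\ker L$, so

$$
\|M^{-1/2}x_i\|^2=\sum_j\frac{\lambda_j}{\lambda_j+t}\,\phi_j(X_i)^2 .
$$

By (A1),

$$
\mathbb E\Big\|M^{-1/2}\frac1n\sum_i\zeta_ix_i\Big\|^2\le\frac{2\sigma^2\mathcal N(t)}n,\qquad
\mathbb E\Big\|M^{-1/2}\frac1n\sum_i\mu_id_i\Big\|^2\le\frac{\sigma^2\delta^2}{nt}\lesssim\delta^2 .
$$

By Cauchy–Schwarz, $\mathbb E\|M^{-1/2}n^{-1}\sum_ie(X_i)d_i\|\le\epsilon\delta/\sqrt t$. The second term of (11) has mean at most $\delta$. By Markov's inequality, with probability at least $1-\eta/2$, the right side of (11) is at most

$$
C\big\{\sqrt{\mathcal N(t)/n}+\delta+\epsilon\delta/\sqrt t+t^{c/2}\big\}.
$$

Since $\widehat g-g=h-w$, this and (10) prove (3). ∎

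### A.1.4 Proof of Corollary 3.2

We have $\xi\le t\le(1+a^2)\xi$ and $n^{-q/(qc+1)}\gtrsim n^{-1}\log n$, so Theorem 3.1 applies. By (5) and $\delta\le2$, the right side of (3) is at most $C\rho_n$. The second claim follows from $e\perp\mathcal H$ in $L_2$.

Since $\rho_n\lesssim t$, (3) also gives $\|\widehat g\|\lesssim1$. Put $d=k_{\widehat X}-k_X$. With $\widehat g$ held fixed, the prediction risk equals

$$
\mathbb E\mu^2+\epsilon^2+\mathbb E\big[\{(\widehat g-g)(X)+\langle\widehat g,d\rangle\}^2\big]-2\,\mathbb E[e(X)\langle\widehat g,d\rangle].
$$

The last two terms are at most $2\mathcal E(\widehat g)+2\|\widehat g\|^2\delta^2+2\|\widehat g\|\epsilon\delta$. ∎

### A.1.5 Proof of Theorem 3.3

*Step 1: the sampling term.* Let $\widehat X=X$ have independent coordinates $\pm b_1j^{-q/2}$ with fair signs, where $b_1^{-2}=\sum_jj^{-q}$. Then $\lambda_j=b_1^2j^{-q}$, and Lemma A.3 applies.

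*Step 2: the term $\delta^2$.* Let $X$ be uniform on the circle of radius $2^{-q/2}$ in the first two coordinates. Then $\lambda_1=\lambda_2=2^{-q-1}$. Let $O$ be the rotation by angle $\delta$, and compare the laws

$$
\widehat X=X,\ \ f(x)=\lambda_1^r\,x_1\qquad\text{and}\qquad \widehat X=OX,\ \ f(x)=\lambda_1^r\,(Ox)_1 .
$$

Both are well specified and belong to the class. They give the same law of $(\widehat X,Y)$. Their targets have squared distance $4\lambda_1^c\sin^2(\delta/2)\gtrsim\delta^2$.

*Step 3: the cross term.* Put $\lambda=(\epsilon\delta)^{2/(c+1)}\le1$. If $\lambda\le\delta^2$, then $\lambda^c\le\delta^2$ and Step 2 suffices. Otherwise let $\chi,\chi'$ be independent fair signs. In the first coordinate, set

$$
X=\tfrac12(\sqrt\lambda\,\chi+\delta\chi'),\qquad \widehat X=\tfrac12\sqrt\lambda\,\chi,\qquad f_\pm(X)=\pm\tfrac14\epsilon\chi' .
$$

The four values of $X$ are distinct, so $f_\pm$ are well defined. The law of $(\widehat X,Y)$ is the same for both signs.

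Here $\lambda_1=(\lambda+\delta^2)/4\in[\lambda/4,\lambda/2]$ and $g_\pm(x)=\pm\epsilon\delta x/(8\lambda_1)$. Since $c\le2$, we have $\lambda_1^{1+r}\ge\epsilon\delta/8$, which gives (A3). Also $\|e\|_{L_2}\le\epsilon/4$ and $\phi_1^2\le2$, which give (A1). Finally,

$$
\|g_\pm\|_{L_2}^2=\frac{\epsilon^2\delta^2}{64\lambda_1}\ge\frac{\lambda^c}{32}.
$$

The two point argument completes the proof. ∎

## A.2 Proofs for Section 4

### A.2.1 Auxiliary lemma

Put $x=k_P$, $z=\mathbb E[A\mid P]$ and $W=\sum_l|w_l|$. Given $P$, the proxies $A$ and $A'$ are iid, and their norms are at most $W$.

**Lemma A.4 (Corrected proxies).** *Under (B2), uniformly in $P$,*

$$
\mathbb E[\|A-x\|^2\mid P]\lesssim m^{-1},\qquad \|z-x\|\lesssim m^{-\beta/2}.
$$

*Proof.* The $J$th finite difference of $l\mapsto l^{J-p}$ equals $J!$ for $p=0$ and vanishes for $1\le p\le J-1$. Hence

$$
\textstyle\sum_lw_l=1,\qquad \sum_lw_l\,l^{-p}=0\quad(1\le p\le J-1). \tag{12}
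$$

Condition on $P$, and let $Z_1,Z_2,\dots$ be the draws. Let $\bar h_k$ be the mean of the first $k$ of the centered vectors $h_i=\varphi(Z_i)-u_P$. Then

$$
A-x=\sum_lw_l\{\Psi(u_P+\bar h_{lm_0})-\Psi(u_P)\}.
$$

We have $\mathbb E\|\bar h_k\|^2\le1/k$ and $m_0\ge m/4J$. The Lipschitz property now gives the first claim.

For the second claim, expand each term by (B2). The bounded differences inequality gives $\mathbb P(\|\bar h_k\|>k^{-1/2}+y)\le e^{-ky^2/2}$. So $\mathbb E\|\bar h_k\|^\beta\lesssim k^{-\beta/2}$, and the remainders contribute $O(m^{-\beta/2})$.

For the term of degree $j\le J$,

$$
\mathbb E\,D_j[\bar h_k,\dots,\bar h_k]=k^{-j}\sum_{i_1,\dots,i_j\le k}\mathbb E\,D_j[h_{i_1},\dots,h_{i_j}].
$$

Each expectation on the right depends only on the partition of $\{1,\dots,j\}$ formed by equal indices. It vanishes if some block is a singleton. Every other partition has $p$ blocks with $1\le p\le j/2$, and occurs $k(k-1)\cdots(k-p+1)$ times. So the right side is a linear combination of $k^{-1},\dots,k^{-(j-1)}$, with coefficients that do not depend on $k$. By (12), its weighted sum over $k=lm_0$ is zero. ∎

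### A.2.2 Proof of Theorem 4.1

Define $T$ and $T_N$ from the $z_i$ as in Lemma A.1, and put $d=z-x$. Conditional independence gives $\mathbb ES=T$. We apply Markov's inequality three times below, each time with failure probability $\eta/4$.

*Step 1: comparison of operators.* By Lemma A.4 and the condition on $t$, Lemma A.1 applies with $v=t$. So $T\preceq2M$, and $T_N+t\succeq M/4$ with probability at least $1-\eta/4$.

The operator $S-T_N$ is an average of $N$ iid centered terms. Their Hilbert–Schmidt norms are at most $W(\|A_i-z_i\|+\|A_i'-z_i\|)$. Hence $\mathbb E\|S-T_N\|_{HS}^2\lesssim1/(Nm)$. For large $C_0$, Markov's inequality gives $\|S-T_N\|\le t/8$. Therefore

$$
M\preceq8(S+t). \tag{13}
$$

*Step 2: fluctuations.* By Lemma A.4,

$$
\Gamma:=\mathbb E\|M^{-1/2}A\|^2\le2\mathcal N(t)+\frac2t\,\mathbb E\|A-x\|^2\lesssim\mathcal N(t)+\frac1{mt}.
$$

Both $U$ and $S$ are iid averages, so

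$$
\mathbb E\|M^{-1/2}(U-\mathbb EU)\|^2\le\frac{\sigma^2\Gamma}n,\qquad \mathbb E\|M^{-1/2}(S-T)\|_{HS}^2\le\frac{W^2\Gamma}N .
$$

By Markov's inequality,

$$
\|M^{-1/2}(U-\mathbb EU)\|+\|M^{-1/2}(S-T)\|\lesssim\sqrt{\Gamma/n}. \tag{14}
$$

*Step 3: the residual.* By (B1), $\mathbb EU=\mathbb E[f(P)z]$. Since $\mathbb E[e(P)x]=0$,

$$
\mathbb EU-Tg=\mathbb E[e(P)d]-\mathbb E[\langle g,d\rangle z].
$$

The first term has norm at most $C\epsilon m^{-\beta/2}$. For the second term and any $h\in\mathcal H$,

$$
\big|\mathbb E[\langle g,d\rangle\langle h,z\rangle]\big|\lesssim m^{-\beta/2}\langle h,Th\rangle^{1/2}\lesssim m^{-\beta/2}\|M^{1/2}h\|.
$$

Together with (14), these bounds give

$$
\|M^{-1/2}(U-Sg)\|\lesssim\sqrt{\Gamma/n}+m^{-\beta/2}\big(1+\epsilon/\sqrt t\big). \tag{15}
$$

*Step 4: truncation.* Let $Q$ be the spectral projector of $S$ for $(-\infty,t]$. By (13), $0\preceq(S+t)Q\preceq2t$ and $\|QMQ\|\le16t$. Put

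$$
a_p=\|QM^p\|,\qquad \Delta=\|(L-S)M^{-1/2}\|.
$$

For $p\le0$ we have $a_p\le t^p$. For $0\le p\le1/2$, Lemma A.2 gives $a_p\le(16t)^p$. For $p>1/2$, write

$$
QM^p=(S+t)Q\,M^{p-1}+Q(L-S)M^{-1/2}M^{p-1/2}.
$$

Since $\|M\|\le2$, this gives $a_p\le2t\,a_{p-1}+2^p\Delta$. Finitely many iterations yield $a_r\lesssim t^r+\Delta$.

Next, $T-L=\mathbb E[z\otimes d+d\otimes x]$ has norm at most $Cm^{-\beta/2}$. With (14) and $t\le1$, we get $\sqrt t\,\Delta\lesssim\sqrt{\Gamma/n}+m^{-\beta/2}$. By Lemma A.2,

$$
\|M^{1/2}Qg\|\le4\sqrt t\,Ra_r\lesssim t^{c/2}+\sqrt{\Gamma/n}+m^{-\beta/2}. \tag{16}
$$

*Step 5: conclusion.* Let $F=\sum_{\widetilde\lambda_j>t}\widetilde\lambda_j^{-1}\widetilde\phi_j\otimes\widetilde\phi_j$. Then $\widetilde g=FU$ and $FS=I-Q$, so

$$
\widetilde g-g=F(U-Sg)-Qg .
$$

By (13), $\|M^{1/2}FM^{1/2}\|\le8\|(S+t)F\|\le16$. Now (15) and (16) give (4). ∎

### A.2.3 Proof of Corollary 4.2

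Take $t$ to be a large constant times

$$
n^{-q/(qc+1)}+(nm)^{-1/(c+1)}+m^{-\beta}+(\epsilon^2m^{-\beta})^{1/(c+1)} .
$$

Condition (B1) implies $\epsilon\le\sigma$, so $t\le1$ once $n$ and $m$ exceed a constant. Since $c\ge1$, the lower bound on $t$ in Theorem 4.1 also holds. Substitute this $t$ in (4) and use (5). If $m\ge n^\alpha$ and $\beta\ge1+1/\alpha$, then $m^{-\beta}\le1/(nm)$, which gives the last claim. ∎

### A.2.4 Proof of Theorem 4.3

Part 2 is Lemma A.3. Every target used there and below is bounded by $1$, so (B1) holds. Write $G_\pm$ for the normal laws with means $\pm\gamma$ and variance $1$.

**Part 1.**

*Step 1: two hypotheses.* Let $P$ be uniform on $\{P_+,P_-\}$ from (B3), with $\vartheta^2=b_1(nm)^{-1/(c+1)}$. The nonzero eigenvalues of $L$ are half those of the kernel matrix. Hence $\lambda_1\le1$ and

$$
b_0\vartheta^2/2\le\lambda_2\le\tfrac14\|k_{P_+}-k_{P_-}\|^2\le4B^2\vartheta^2 .
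$$

For small $b_1$, we have $\vartheta\le1/4$ and (A2) holds. Put $\gamma^2=(b_0\vartheta^2/2)^c$. The functions $\phi_1,\phi_2$ span $L_2$, so some $f$ in their span has $f(P_\pm)=\pm\gamma$. By (6), both $f$ and $-f$ satisfy (A3).

*Step 2: their distance.* Write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Suppose two laws have densities $1\pm y$ with respect to their average. Since $y^2\le2-2\sqrt{1-y^2}\le2y^2$,

$$
\textstyle\int y^2\le H^2\le2\int y^2, \tag{17}
$$

where the integrals are taken under that average.

Let $1\pm y_1$ be these densities for the pair $P_\pm^{\otimes m}$, and $1\pm y_2$ those for the pair $G_\pm$. One labeled bag has law

$$
\tfrac12\big(P_+^{\otimes m}\otimes G_\pm+P_-^{\otimes m}\otimes G_\mp\big)
$$

under $\pm f$. Its density with respect to the product of the two averages is $1\pm y_1y_2$. By (17), the squared Hellinger distance between these two laws is at most

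$$
2H^2(P_+^{\otimes m},P_-^{\otimes m})\,H^2(G_+,G_-)\le2\cdot8m\vartheta^2\cdot\gamma^2 .
$$

Here we used the subadditivity of $H^2$ over products, $H^2(P_+,P_-)\le8\vartheta^2$, and $H^2(G_+,G_-)=2(1-e^{-\gamma^2/2})$.

The squared total variation between the full samples is therefore at most

$$
16nm\vartheta^2\gamma^2=16(b_0/2)^cb_1^{c+1}\le1/4
$$

for small $b_1$. So $\gamma^2\asymp(nm)^{-c/(c+1)}$ is a lower bound.

**Part 3.** The argument matches moments of binomial mixtures, an idea used for example by Vinayak et al. (2019).

*Step 1: the kernel.* Let $\mathcal Z=\{0,1\}$ and $\varphi(z)=z$, so that $u_P=p=P(\{1\})$. Set

$$
\kappa(p,p')=\sum_{l\ge1}\psi_l(p)\psi_l(p'),\qquad \psi_l(p)=\frac{b_1}{l}\,(2^l\pi)^{-\beta}\cos\{2^l\pi(p-\tfrac12)\}.
$$

Each $\psi_l$ is $(b_1/l)$-Lipschitz. Its derivative of order $J-1$ is Hölder with exponent $\beta-J+1$ and constant $2b_1/l$. Taylor's theorem and $\sum_ll^{-2}<\infty$ give (B2). For small $b_1$ and any law of $p$,

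$$
\lambda_j\le\sum_{l\ge j}\|\psi_l\|_\infty^2\le2b_1^2\,4^{-\beta j}\le j^{-q}.
$$

The case $j=1$ also gives $\kappa(p,p)\le1$. Each $\psi_l$ has norm at most $1$ in $\mathcal H$.

*Step 2: two hypotheses.* Let $k$ be the least even integer with $2^k\ge2n$. Let $l$ be the least integer with $2^l\ge k\sqrt{6m}$. Take

$$
p=\tfrac12+2^{-l}(K-k/2),\qquad K\sim\mathrm{Binomial}(k,\tfrac12).
$$

Then $p\in[1/4,3/4]$. On the support of $p$ we have $\psi_l(p)=\gamma(-1)^{K-k/2}$, where

$$
\gamma^2=b_1^2\,l^{-2}(2^l\pi)^{-2\beta}\gtrsim m^{-\beta}(\log nm)^{-2\beta-2}.
$$

We compare the targets $\psi_l$ and $-\psi_l$.

*Step 3: their distance.* Let $\Pi(p)$ be the mass function of a bag $(Z_1,\dots,Z_m)\in\{0,1\}^m$. Up to sign, the two laws of one labeled bag differ by $\mathbb E[(-1)^K\Pi(p)]\otimes(G_+-G_-)$. The first factor is $2^{-k}$ times a $k$th finite difference of $\Pi$ with step $2^{-l}$. So the total variation for one labeled bag is at most

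$$
2^{-k}\,2^{-lk}\sup_{p\in[1/4,3/4]}\|\Pi^{(k)}(p)\|_1 .
$$

Since $\Pi(p)$ is a product of $m$ affine functions of $p$,

$$
\Pi^{(k)}(p)=k!\,\Pi(p)\sum_{|I|=k}\prod_{i\in I}\frac{Z_i-p}{p(1-p)} .
$$

Under $\Pi(p)$ these products are orthogonal, with second moments at most $6^k$. By Cauchy–Schwarz,

$$
\|\Pi^{(k)}(p)\|_1\le k!\binom mk^{1/2}6^{k/2}\le(6km)^{k/2}\le2^{lk}.
$$

The total variation between the full samples is thus at most $n2^{-k}\le1/2$. Hence $\gamma^2$ is a lower bound. ∎

### A.2.5 Proofs of Corollary 4.4 and Remark 4.5

The inequality $(nm)^{-c/(c+1)}\lesssim n^{-qc/(qc+1)}$ is equivalent to $m\gtrsim n^{(q-1)/(qc+1)}$. Sufficiency follows from Corollary 4.2, with any $0<\alpha<(q-1)/(qc+1)$ and $\beta=1+1/\alpha$. Necessity follows from part 1 of Theorem 4.3. Adding part 2 gives the minimax rate.

For the remark, take $\mathcal Z=\{0,1,2,\dots\}$, orthonormal vectors $\varphi(z)$, and the Gaussian kernel. Let $\nu_0$ give probability $p_j\propto j^{-q}$ to the point mass at $j$, for $j\ge2$. Between these point masses the kernel equals $\varrho+(1-\varrho)\mathbf 1\{i=j\}$, with $\varrho=e^{-1/\ell^2}$. So the spectrum under $\nu_0$ is that of $(1-\varrho)\operatorname{diag}(p_j)$ plus a positive operator of rank one. Interlacing gives $\lambda_j\asymp j^{-q}$, and part 2 applies when $a$ is large enough.

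For part 1, take $z_0=0$ and $z_1=1$. Draw $P$ from $\nu_0$ with probability $1/2$, and uniformly from $\{P_+,P_-\}$ otherwise. This halves the previous operator and adds a positive operator of rank two. Hence $\lambda_j\asymp j^{-q}$, uniformly in $\vartheta$.

By symmetry, the function $D=k_{P_+}-k_{P_-}$ vanishes on the support of $\nu_0$, and $D(P_\pm)=\pm\|D\|^2/2$. Therefore $LD=\frac18\|D\|^2D$, with $\|D\|^2\asymp\vartheta^2$. Take $\gamma^2=(\|D\|^2/8)^c$ and the targets $\pm2\gamma D/\|D\|^2$. They have squared $L_2$ norm $\gamma^2/2$ and satisfy (6). The two data laws agree on the $\nu_0$ component, so by convexity of $H^2$ the bound $16m\vartheta^2\gamma^2$ from part 1 still applies. The same choice of $\vartheta$, with a smaller $b_1$ if needed, completes the proof. ∎
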